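\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\mN}{\mathcal N}
\newcommand{\mL}{\mathcal L}
\newcommand{\mE}{\mathcal E}
\newcommand{\mF}{\mathcal F}
\newcommand{\mG}{\mathcal G}
\newcommand{\mI}{\mathcal I}
\newcommand{\mK}{\mathcal K}
\newcommand{\mM}{\mathcal M}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle\varphi\rangle_{#1}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Bayesian Interpolation with Deep Nonlinear Networks\\ at Any Effective Depth}
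\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When the depth $L$, width $N$ and dataset size $P$ are all large, Bayesian inference with a linear network is governed by the effective depth $\lambda=LP/N$. Hanin and Zlokapa computed the evidence and the predictive posterior of such networks for every $\lambda$. For nonlinear networks, only the first order in $\lambda$ has been available. We solve the nonlinear problem for every $\lambda$, in the joint limit of $L,N,P$, for multilayer perceptrons with odd shaped activations and high-dimensional data of bounded spectrum. The result holds at every positive noise level, and at zero noise for activations whose slope is uniformly close to one. The posterior reweights the contributions of the individual layers to the infinite-width kernel, and the weights solve a variational problem over scalar paths. For a nonlinearity of size $1/L$, this problem reduces to the linear one. For a nonlinearity of size $1/\sqrt L$, as in tanh networks near the edge of chaos, it has a different solution, which we reduce to an explicit two-parameter problem for nearly orthogonal inputs. Depth then changes the posterior mean. In particular, at large effective depth, a network with a data-agnostic prior can interpolate noisy linear data and still make Bayes-optimal predictions.
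\end{abstract}

\section{Introduction}
\subsection{Background}

Bayesian inference gives a precise way to ask how depth, width and the amount of data combine to determine what a neural network learns. Hanin and Zlokapa \cite{HZ23} answered this question for linear networks with one output, Gaussian weights and zero noise. Their Theorem 3.8 (we use the arXiv numbering) treats $L$ hidden layers of width $N$ and $P$ training examples in the limit
\[
L,N,P\to\infty,\qquad LP/N\to\lambda\in(0,\infty).
\]
The posterior mean is the minimum-norm interpolant. The variance in directions not seen in training is multiplied by $e^{\lambda t_*}$, where
\begin{equation}\label{eq:HZ}
(1+t_*)e^{\lambda t_*}=\nu
\end{equation}
and $\nu$ is the normalized squared norm of the interpolant. The same $t_*$ determines the evidence.

This article removes the assumption of linearity from that theorem. The main obstacle is that the posterior is carried by weights whose prior probability is exponentially small in $P$. A description of the typical behavior of the prior therefore says nothing about the posterior. In the linear case, exact formulas get around this problem. We use instead a coupling with a solvable network that remains accurate on events of probability $e^{-AP}$, for arbitrarily large $A$.

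\subsection{Relation to Prior Work}

Bayesian linear networks are scale mixtures of Gaussian processes \cite{ZVP21,BGI25}. They have been analyzed at fixed depth with $P\propto N$ \cite{LS21,HZ23}, and with several outputs when $L\propto N$ \cite{BLR24}.

At large depth, nonlinear activations are usually \emph{shaped}, that is, taken closer to the identity as $L$ grows \cite{Mar21,LNR22}. Two lines of work on shaped networks are closest to ours. Hanin and Zlokapa \cite{HZ24,HZ26} study the activation $t+ct^3/(3L)$ at a physics level of rigor and compute the posterior to first order in $1/N$. They conjecture that, for inputs of large effective dimension, it agrees to all orders with the posterior of a linear network on rescaled inputs. Hanin and Jiang \cite{HJ26} give a rigorous treatment through the covariance SDE of \cite{LNR22}. They send $N,L\to\infty$ before $P\to\infty$, and their formulas for nonlinear networks are of first order in $\lambda$. These works cover cases that we do not: power-law data in \cite{HZ24}, and activations that are not odd in \cite{HJ26}. To our knowledge, no earlier work solves a nonlinear network at a fixed $\lambda>0$ with $L,P\to\infty$.

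At fixed depth with $P\propto N$, it has been proposed that the posterior multiplies the infinite-width kernel by a scalar \cite{PAP23,BKZ26}. An equivalence with noisy linear models was conjectured in \cite{CKZ23} and proved in \cite{CTBB25} when the labels come from a matched teacher network. Large deviation principles for the posterior on a fixed dataset appear in \cite{PTZ26}.

We borrow several ideas. The replacement of a nonlinearity by a linear map plus noise is the Gaussian equivalence principle used in \cite{CKZ23,CTBB25}. The ridge that a nonlinearity adds to a kernel matrix was identified by El Karoui \cite{EK10}. Following one quadratic form of the Gram matrix through the layers is central to \cite{HJ26}. The constrained path problem behind Theorem \ref{thm:closed} is familiar from exponential functionals of Brownian motion \cite{Yor92,PZ16}.

\subsection{Overview of Results}

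The infinite-width kernel is a sum of $L+1$ positive semidefinite pieces, one from the inputs and one from the nonlinearity in each layer. Theorem \ref{thm:main} describes what finite width does to this sum.
\begin{quote}
\textbf{Takeaway:} The posterior chooses a weight for each piece. The weights maximize the Gaussian process evidence, less a penalty of strength $1/\lambda$ on their variation from layer to layer.
\end{quote}
A linear network has only one piece, and optimizing its weight gives \eqref{eq:HZ}. By Corollary \ref{cor:weak}, the same is true of the weakly nonlinear networks of \cite{HZ24}.
\begin{quote}
\textbf{Takeaway:} At every effective depth, an odd nonlinearity of size $1/L$ acts on data of bounded spectrum only by rescaling the inputs.
\end{quote}
For a nonlinearity of size $1/\sqrt L$, all the pieces matter. Theorems \ref{thm:closed} and \ref{thm:bayes} show that the posterior then differs from that of any linear network.
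\begin{quote}
\textbf{Takeaway:} A deep nonlinear network learns a ridge parameter as well as an overall scale. As $\lambda\to\infty$, its predictions on noisy linear data become Bayes-optimal, although its prior knows neither the signal strength nor the noise level.
\end{quote}
We give definitions in \S\ref{sec:prelim}, state the results in \S\ref{sec:results}, and discuss their limits in \S\ref{sec:disc}. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Setup}

We consider the network
\[
f(x)=W^{(L+1)}\phi\big(W^{(L)}\cdots\phi(W^{(1)}x)\big)\in\R,\qquad W^{(\ell)}_{ij}\sim\mN(0,1/N_{\ell-1})\ \text{ independent},
\]
with $x\in\R^{N_0}$ and $N_1=\dots=N_L=N$. Other weight variances can be absorbed into $\phi$ and $x$. There are $n$ inputs $x_1,\dots,x_n$. The first $P$ have labels $y\in\R^P$, and the others are test inputs. The likelihood is Gaussian with a fixed noise variance $\tau\ge0$. The activation and the data may depend on $N$. We assume that, as $N\to\infty$,
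\begin{equation}\label{eq:regime}
LP/N\to\lambda\in(0,\infty),\qquad \min\{L,P\}/(\log N)^k\to\infty\quad\text{for every }k.
\end{equation}

For a positive semidefinite $n\times n$ matrix $K$, let $K^\tau$ be its $P\times P$ training block plus $\tau I$. A Gaussian process with kernel $K$ has evidence
\[
\mL(K):=\det(2\pi K^\tau)^{-1/2}\exp\big[-\tfrac12y^\top(K^\tau)^{-1}y\big],\qquad\text{and we put}\quad \mE(K):=-\tfrac2P\log\mL(K).
\]
With $k_\alpha=(K_{\alpha\beta})_{\beta\le P}$, its posterior at $x_\alpha$ is
\[
\mN_\alpha[K]:=\mN\big(k_\alpha^\top(K^\tau)^{-1}y,\ K_{\alpha\alpha}-k_\alpha^\top(K^\tau)^{-1}k_\alpha\big).
\]

Let $H_\ell\in\R^{N\times n}$ hold the preactivations of layer $\ell$, and set
\[
\Phi_0=K_0:=\big(x_\alpha^\top x_\beta/N_0\big)_{\alpha,\beta\le n},\qquad \Phi_\ell:=\phi(H_\ell)^\top\phi(H_\ell)/N .
\]
Given the earlier layers, the rows of $H_\ell$ are independent $\mN(0,\Phi_{\ell-1})$ vectors. Given all hidden layers, the vector of outputs is $\mN(0,\Phi_L)$. So the evidence of the network and the posterior law of $f(x_\alpha)$ are the prior expectations
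\begin{equation}\label{eq:Z}
Z=\E\,\mL(\Phi_L),\qquad \mu_\alpha=Z^{-1}\,\E\big[\mL(\Phi_L)\,\mN_\alpha[\Phi_L]\big].
\end{equation}
At $\tau=0$ these are the limits as $\tau\downarrow0$ at fixed $N$, by Lemma \ref{lem:zero} and dominated convergence. We compare laws on $\R$ in the distance $d_{\rm BL}$, the largest difference between the expectations of a $1$-Lipschitz function bounded by $1$.

\subsection{Reweighted Kernels}

Throughout, $\xi$ is a standard Gaussian. We split the activation into a linear part and a remainder:
\[
\kappa(v):=\E\,\phi'(\sqrt v\,\xi),\qquad \psi_v(t):=\phi(t)-\kappa(v)t .
\]
By Gaussian integration by parts, $\psi_v(\sqrt v\,\xi)$ is uncorrelated with every variable that is jointly Gaussian with $\xi$. The infinite-width kernels are $K_\ell:=\E\,\phi(h)\phi(h)^\top$ with $h\sim\mN(0,K_{\ell-1})$. Define
\[
D_\ell:=\diag\Big(\prod_{k<\ell}\kappa(K_{k,\alpha\alpha})\Big)_{\alpha\le n},\qquad \wh K_\ell:=D_\ell^{-1}K_\ell D_\ell^{-1},\qquad B_0:=K_0,\quad B_\ell:=\wh K_\ell-\wh K_{\ell-1}.
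\]
For $\ell\ge1$, the matrix $B_\ell$ is the rescaled covariance of the remainder in layer $\ell$, so $B_\ell\succeq0$.

A \emph{path} is a continuous function $w:[0,1]\to\R$ with $w(1)=0$. We equip paths with the uniform norm and set
\begin{equation}\label{eq:F}
K[w]:=D_L\Big(\sum_{\ell=0}^Le^{w(\ell/L)}B_\ell\Big)D_L,\qquad
\mF(w):=\mE(K[w])+\frac1{2\lambda}\int_0^1\dot w(s)^2\,ds .
\end{equation}
The integral is $+\infty$ if $w$ is not absolutely continuous. Note that $K[0]=K_L$.

\subsection{Assumptions}

Call a sequence of vectors $u\in\R^P$ \emph{delocalized} if $\sum_{\alpha\in T}u_\alpha^2=o(P)$ whenever $|T|=o(P)$. We fix $C_0\ge1$, put $\mI=[1/(2C_0),2C_0]$, and assume the following.
\begin{enumerate}[label=(H\arabic*)]
\item \emph{Shaping.} $\phi$ is odd and $C^2$, and $|\phi'(t)-1|+|\phi''(t)|\le C_0L^{-1/2}(1+|t|)^{C_0}$.
\item \emph{Stability.} The diagonal entries of $K_0,\dots,K_L$ lie in $[1/C_0,C_0]$, and $\kappa'\le C_0/L$ on $\mI$.
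\item \emph{Data.} We have $n\le C_0P$, $\|K_0\|\le C_0$ and $|y|^2\le C_0P$. The vector $y$ is delocalized, and so is $(K[w]^\tau)^{-1}y$ for each fixed path $w$.
\item \emph{Only if $\tau=0$.} We have $K_0^\tau\succeq I/C_0$, $|\phi'-1|\le C_0L^{-1/2}$ on $\R$, and $\kappa\ge1-C_0/L$ on $(0,1/C_0]$.
\end{enumerate}
The bound on $\kappa'$ in (H2) is one-sided. Delocalization says that no small group of examples carries a positive fraction of the fit. It holds for Gaussian inputs with essentially arbitrary labels (Lemma \ref{lem:data}). When $\tau>0$, we do not need $P\le N_0$.

Suppose that the numbers $|x_\alpha|^2/N_0$ stay in a compact subset of $(0,\infty)$. Then (H1) and (H2) hold for the following three families.
\begin{enumerate}[label=(\roman*)]
\item The identity, $\sqrt L\tanh(t/\sqrt L)$, and the cubic $t+ct^3/(3L)$. For the cubic, $2c|x_\alpha|^2/N_0$ must stay below a constant less than $1$.
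\item $\phi(t)=(1+\epsilon)\epsilon^{-1/2}\tanh(\epsilon^{1/2}t)$ with $\epsilon=\sqrt{3\gamma/(2L)}$ and $\gamma>0$. Up to the scale of the input and output, this is a plain tanh network with weight variance $(1+\epsilon)^2$, just past the edge of chaos \cite{SGGS17}.
\item $\phi(t)=t+cL^{-1/2}(\tanh t-t\,\E\tanh'\xi)$ with $c>0$.
\end{enumerate}
In (i), $\kappa'=O(1/L)$, and the recursion for the variances is an Euler scheme for an equation $\dot v=\mathrm{const}\cdot v^2$. In (ii) and (iii), $\kappa$ decreases, and the variance map is increasing and of the form $v+L^{-1/2}v\,m(v)+O(1/L)$, with $m$ strictly decreasing and $m(1)=0$. For large $L$, it therefore preserves any given compact interval in $(0,\infty)$ with $1$ in its interior. The identity and family (iii) also meet the conditions on $\phi$ in (H4).

\section{Main Results}\label{sec:results}
\subsection{Evidence and Posterior}

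\begin{theorem}[Evidence and Posterior at Any Effective Depth]\label{thm:main}
Fix $\tau\ge0$, and assume \eqref{eq:regime} and (H1)--(H4). Then
\begin{equation}\label{eq:main1}
\log Z=-\frac P2\min_w\mF(w)+o(P).
\end{equation}
Moreover, there are probability measures $\pi_N$, supported on paths with $\mF(w)\le\min\mF+o(1)$, such that
\begin{equation}\label{eq:main2}
\frac1n\sum_{\alpha=1}^nd_{\rm BL}\Big(\mu_\alpha,\ \int\mN_\alpha\big[K[w]\big]\,\pi_N(dw)\Big)\to0 .
\end{equation}
In particular, if all such paths converge uniformly to $w_*$, then at all but $o(P)$ of the inputs the posterior is asymptotically that of the Gaussian process with kernel $K[w_*]$.
\end{theorem}

For given $L$, $\phi$ and data, the width enters $\mF$ only through the factor $1/\lambda$. So the evidence is, to leading order, nondecreasing in $\lambda$. Small $\lambda$ forces $w\approx0$ and gives the infinite-width kernel. Large $\lambda$ weakens the penalty, and inference approaches evidence maximization \cite{Mac92} over the kernels $K[w]$.

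\subsection{Weak Nonlinearity}

\begin{corollary}[Reduction to a Linear Network]\label{cor:weak}
In the setting of Theorem \ref{thm:main}, suppose that $\sup_{v\in\mI}L\,\E\,\psi_v(\sqrt v\,\xi)^2\to0$, as in family (i). Then $\|K_L-D_LK_0D_L\|\to0$,
\begin{equation}\label{eq:weak}
\log Z=-\frac P2\min_{u\in\R}\Big\{\mE(e^uK_L)+\frac{u^2}{2\lambda}\Big\}+o(P),
\end{equation}
and \eqref{eq:main2} holds with the kernels $e^uK_L$ at asymptotic minimizers $u$. If $\tau=0$ and $y^\top(K_L^\tau)^{-1}y/P\to\nu$, these minimizers converge to $\lambda t_*$, where $t_*\ge-1$ solves \eqref{eq:HZ}.
\end{corollary}

For $\phi(t)=t$ and $\tau=0$, an invertible recombination of the examples turns any full-rank training set into one with $K_0^\tau=I$ and constant labels. We thus recover the leading-order evidence and the variance factor $e^{\lambda t_*}$ of \cite[Theorem 3.8]{HZ23}.

In general, \eqref{eq:weak} is also the formula for a linear network with inputs $D_{L,\alpha\alpha}x_\alpha$. For data satisfying (H3) and $\tau>0$, this proves the all-orders equivalence conjectured in \cite{HZ24}, apart from possible ties between minimizers. Expanding \eqref{eq:weak} to first order in $\lambda$ gives the squared term in \cite[eq.~(18)]{HJ26}.

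\subsection{Critical Nonlinearity}

We turn to remainders of size $1/\sqrt L$. For $\gamma,a,b>0$, let $\theta^2\in(-\pi^2,\infty)$ be the unique solution of $\sinh\theta/\theta=b/(\gamma\sqrt a)$, so that $\theta$ is real or imaginary. Define
\[
J_\gamma(a,b):=4\theta^2-8\theta\coth\theta+\frac{4\gamma(1+a)}b+2\gamma\log a+\gamma^2 .
\]

\begin{theorem}[Two-Parameter Formula]\label{thm:closed}
In the setting of Theorem \ref{thm:main}, suppose that
\begin{equation}\label{eq:orth}
\max_{\alpha\ne\beta}|K_{0,\alpha\beta}|\to0,\qquad\max_{\ell,\alpha}|K_{\ell,\alpha\alpha}-1|\to0,\qquad L\,\E\,\psi_1(\xi)^2\to\gamma>0 .
\end{equation}
Then
\[
\log Z=-\frac P2\min_{a,b>0}\Big\{\mE(aK_0+bI)+\frac{J_\gamma(a,b)}{2\lambda}\Big\}+o(P),
\]
and \eqref{eq:main2} holds with the kernels $aK_0+bI$ at asymptotic minimizers $(a,b)$.
\end{theorem}

Families (ii) and (iii) satisfy \eqref{eq:orth} whenever the entries of $K_0-I$ tend to zero uniformly. The function $J_\gamma$ is nonnegative and vanishes only at the infinite-width values $(e^{-\gamma},1-e^{-\gamma})$. At a test input, the limiting posterior is centered at the ridge regression estimate with ridge $(b+\tau)/a$. This ridge depends on the labels and on $\lambda$, even when $\tau=0$.

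\subsection{Optimal Interpolation}

A linear network that interpolates noisy labels has an error that diverges as $P/N_0\to1$, whatever its depth \cite[Theorem 3.11]{HZ23}. A learned ridge changes this.

\begin{theorem}[Bayes-Optimal Predictions at Large Effective Depth]\label{thm:bayes}
Let the inputs be independent $\mN(0,I_{N_0})$ vectors, with $P/N_0\to\alpha_0\in(0,\infty)$. Let the labels be $\beta^\top x$ plus independent $\mN(0,\sigma_\epsilon^2)$ noise, where $\beta\sim\mN(0,a_*I/N_0)$, $a_*>0$ and $\sigma_\epsilon^2>\tau$. Take $\phi$ from family (ii) or (iii). If $\tau=0$, take family (iii) and $\alpha_0<1$.

For a fresh input $x$, let $\mu_x$ be the posterior law of $f(x)+\sqrt\tau\,\xi$. Let $\mu_x^*$ be the true conditional law of the label of $x$, given $x$ and the training set. Then, with the inner limit taken along \eqref{eq:regime},
\[
\lim_{\lambda\to\infty}\ \limsup_{N\to\infty}\ \E\,d_{\rm BL}(\mu_x,\mu_x^*)=0 .
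\]
\end{theorem}

The prior does not depend on $a_*$ or $\sigma_\epsilon^2$. The proof shows that $(a,b)\to(a_*,\sigma_\epsilon^2-\tau)$. In this regime, then, the posterior kernel is in general not a scalar multiple of the infinite-width kernel.

\section{Discussion}\label{sec:disc}

The effective depth $LP/N$ keeps its role in nonlinear networks: it sets the price of adapting the kernel to the labels. The nonlinearity determines which kernels are available.

Our results have four limits. First, we need odd activations and a bounded Gram matrix. Without these, $\Phi_\ell$ can acquire low-rank components that our coupling does not control. Shaped ReLU networks and power-law data remain open. Second, we determine $\log Z$ only up to $o(P)$, and the posterior only at most inputs. The exact formulas of \cite{HZ23} give more in the linear case. In particular, we do not find the weights $\pi_N$ when several minimizers tie. Third, at exactly zero noise we need (H4), which excludes the cubic and the rescaled tanh. Fourth, we let $\lambda\to\infty$ only after $N\to\infty$, and we do not treat $L\propto N\propto P$.

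\appendix
\section{Background}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_\infty$ for the largest absolute entry. We put $[n]=\{1,\dots,n\}$ and write $K_S$ for the principal submatrix of $K$ on $S\subseteq[n]$. Constants $C,c>0$ depend only on $C_0,\lambda,\tau$ and on any displayed subscripts. All statements are for large $N$. An event is \emph{negligible} if, for every $A$, its probability is eventually below $e^{-AP}$. By \eqref{eq:regime}, every power of $N$ is $e^{o(P)}$.

We freely use Gaussian concentration, the inequalities of Hoeffding and Bernstein, and the existence of $r$-nets of size $(1+2/r)^m$ for the unit sphere of $\R^m$ \cite{Ver18}.

\subsection{Products of Chi-Squared Variables}

Let $\eta_1,\eta_2,\dots$ be independent, all with law $\chi^2_N/N$ or all with law $\chi^2_{N-1}/N$. Stirling's formula gives
\begin{equation}\label{eq:mgf}
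\log\E\,\eta_1^p=p^2/N+O\big(|p|/N+|p|^3/N^2\big),\qquad|p|\le N/8 .
\end{equation}
By Markov's inequality, for fixed $x>0$ and $s\in(0,1]$,
\begin{equation}\label{eq:chi}
\Prob\big(|\log(\eta_1\cdots\eta_j)|>x\big)\le2e^{-cx^2P/s},\qquad j\le sL .
\end{equation}
A \emph{partial product} is one of the at most $L^2$ products $\eta_k\cdots\eta_\ell$ with $1\le k\le\ell\le L$.

\subsection{Hermite Kernels}

For positive semidefinite $E$ and $B$, let $d(E,B)$ be the minimum of $\|\Cov(z-z')\|^{1/2}$ over centered, jointly Gaussian $z,z'$ with covariances $E,B$. Equivalently, it is the minimum of $\|X-X'\|$ over linear maps into a common Hilbert space with Gram matrices $E,B$. This is an operator-norm version of the Bures distance, as in \cite{KSW08}. Gluing couplings gives the triangle inequality. The bound $\|E^{1/2}-B^{1/2}\|^2\le\|E-B\|$ \cite[Ch.~X]{Bha97} gives
\begin{equation}\label{eq:sqrt}
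d(E,B)^2\le\|E-B\| .
\end{equation}

Let $\rho(K)$ be the correlation matrix of $K$. For a correlation matrix $\rho$ and an array $b=(b_{\alpha k})_{k\ge3}$, put
\[
\Psi(\rho,b)_{\alpha\beta}=\sum_{k\ge3}b_{\alpha k}b_{\beta k}\rho_{\alpha\beta}^k,\qquad|b|^2=\max_\alpha\sum_kb_{\alpha k}^2,\qquad|b|_*^2=\max_\alpha\sum_kk^2b_{\alpha k}^2 .
\]

\begin{lemma}\label{lem:herm}
For correlation matrices $\rho,\rho'$ and arrays $b,b'$:
\begin{enumerate}[label=(\alph*)]
\item The absolute row sums of $\Psi(\rho,b)$ are at most $|b|^2\|\rho\|$.
\item $\|\Psi(\rho',b)-\Psi(\rho,b)\|\le|b|_*^2\,\|\rho'-\rho\|_\infty\,(\|\rho'\|+\|\rho\|)$.
\item $d\big(\Psi(\rho',b'),\Psi(\rho,b)\big)\le|b'-b|\,\|\rho'\|^{1/2}+|b|_*\,d(\rho',\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\sum_\beta\rho_{\alpha\beta}^2\le\|\rho\|\rho_{\alpha\alpha}=\|\rho\|$, which gives (a). For (b), use in addition $|s^k-t^k|\le k|s-t|(s^2+t^2)$ for $s,t\in[-1,1]$ and $k\ge3$, and bound the norm by the largest absolute row sum.

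For (c), choose unit vectors $u'_\alpha,u_\alpha$ that realize $d(\rho',\rho)$. The vectors $\bigoplus_kb_{\alpha k}u_\alpha^{\otimes k}$ have Gram matrix $\Psi(\rho,b)$, and likewise with primes. Tensoring each member of a family of vectors with a unit vector does not increase the norm of its Gram matrix $G$, because the Schur product theorem gives $G\circ\rho''\preceq\|G\|I$ for any correlation matrix $\rho''$. Write $u_\alpha'^{\otimes k}-u_\alpha^{\otimes k}$ as a telescoping sum of $k$ terms. For $t\in\R^n$ we obtain
\begin{align*}
\Big|\sum_\alpha t_\alpha b_{\alpha k}(u_\alpha'^{\otimes k}-u_\alpha^{\otimes k})\Big|^2&\le k^2d(\rho',\rho)^2\sum_\alpha t_\alpha^2b_{\alpha k}^2,\\
\Big|\sum_\alpha t_\alpha(b'_{\alpha k}-b_{\alpha k})u_\alpha'^{\otimes k}\Big|^2&\le\|\rho'\|\sum_\alpha t_\alpha^2(b'_{\alpha k}-b_{\alpha k})^2 .
\end{align*}
Sum over $k$ and use the triangle inequality.
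\end{proof}

Let $c_k(v)$ be the coefficients of $\psi_v(\sqrt v\,\xi)$ in the orthonormal Hermite basis. Since $\phi$ is odd, they vanish for $k\le2$. For $k\ge3$, they are also the coefficients of $\phi(\sqrt v\,\xi)-\sqrt v\,\xi$. Moreover $\sum k(k-1)c_k(v)^2=v^2\,\E\,\phi''(\sqrt v\,\xi)^2$. So (H1) gives, for $v,v'\in\mI$,
\begin{equation}\label{eq:coef}
|\kappa(v)-1|+|\kappa'(v)|\le\frac C{\sqrt L},\qquad\sum_kk^2c_k(v)^2\le\frac CL,\qquad\sum_k(c_k(v)-c_k(v'))^2\le\frac{C(v-v')^2}L .
\end{equation}
By Mehler's formula,
\[
B_\ell=\Psi\big(\rho(\wh K_{\ell-1}),b_\ell\big),\qquad b_{\ell,\alpha k}:=c_k(K_{\ell-1,\alpha\alpha})/D_{\ell,\alpha\alpha}.
\]
Each ratio $\wh K_{\ell,\alpha\alpha}/\wh K_{\ell-1,\alpha\alpha}$ lies in $[1,1+C/L]$. By (H2), the diagonal entries of $\wh K_\ell$ and $D_\ell$ therefore lie in $[c,C]$, and $|b_\ell|_*^2\le C/L$. Lemma \ref{lem:herm}(a) now gives $\|\wh K_\ell\|\le(1+C/L)\|\wh K_{\ell-1}\|$. Hence
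\begin{equation}\label{eq:B}
\|\wh K_\ell\|\le C,\qquad\max_\alpha\sum_\beta|B_{\ell,\alpha\beta}|\le C/L\quad(\ell\ge1).
\end{equation}
On bounded sets of paths, $K[w]$ is thus bounded and Lipschitz in $w$, uniformly in $N$. For every path, using (H4) if $\tau=0$,
\begin{equation}\label{eq:Klow}
K[w]^\tau\succeq c\min\{1,e^{w(0)}\}I .
\end{equation}
So $\mE(K[w])\ge-C-|w(0)|$, while $\mF(0)\le C$. It follows that $\min\mF$ is attained and bounded. It also follows that the sets
\[
\mM_\zeta:=\{w:\mF(w)\le\min\mF+\zeta\},\qquad0\le\zeta\le1,
\]
lie in a compact set $\{\int\dot w^2\le C\}$ that does not depend on $N$.

\subsection{Gaussian Conditioning}

A \emph{test function} is a map $\varphi(f)=\frac1n\sum_\alpha\varphi_\alpha(f_\alpha)$ on $\R^n$, where each $\varphi_\alpha$ is $1$-Lipschitz and bounded by $1$. It is $n^{-1/2}$-Lipschitz. Let $\av K$ be its expectation under the Gaussian process posterior with kernel $K$. For $S\subseteq[n]$, define $\mL_S(K)$ and $\av{K,S}$ as before, but using only the labels with indices in $S$.

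\begin{lemma}\label{lem:cond}
Suppose $K^\tau\succ0$, and put $T=[P]\setminus S$ and $t=(K^\tau)^{-1}y$. Let $\Sigma$ be the conditional covariance under $\mN(0,K^\tau)$ of the coordinates in $T$ given the others. Put $\Delta_S(K)=t_T^\top\Sigma t_T$. Then:
\begin{enumerate}[label=(\alph*)]
\item $\mL(K)=\mL_S(K)\det(2\pi\Sigma)^{-1/2}e^{-\Delta_S(K)/2}$.
\item $|\av K-\av{K,S}|\le2|S^c|/n+\big(\|K_S\|(\Delta_S(K)+|S^c|)/n\big)^{1/2}$.
\item If $\|K\|\le M$, $K^\tau\succeq I/M$ and $\|K'_S-K_S\|\le\eps\le1/(2M)$, where $M\geq1$, then
\[
|\log\mL_S(K')-\log\mL_S(K)|\le C_M\eps P,\qquad|\av{K',S}-\av{K,S}|\le2|S^c|/n+C_M\sqrt\eps .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Block inversion shows that $\Sigma t_T$ equals $y_T$ minus its conditional mean. This gives (a).

Given the labels in $S$, write $f_S=Qg+f'$. Here $g$ is the standardized vector of labels in $T$, $f'$ is independent of $g$, and $QQ^\top\preceq K_S$. Conditioning on the remaining labels fixes $g$ at a vector $g_0$ with $|g_0|^2=\Delta_S(K)$. Since $\E|Q(g-g_0)|^2\le\|K_S\|(|T|+\Delta_S(K))$, we get (b).

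In (c), the inverses of the two training blocks on $S$ have norm at most $2M$ and differ by at most $2M^2\eps$. This gives the first bound. On $S$, the posterior mean vectors then differ by at most $C_M\eps\sqrt P$, and each variance by at most $C_M\eps$. This gives the second.
\end{proof}

\section{A Linear Network with Noise}

Define a Markov chain of $n\times n$ matrices by
\begin{equation}\label{eq:Theta}
\Theta_0=K_0,\qquad\Theta_\ell=\wt H_\ell^\top\wt H_\ell/N+B_\ell,
\end{equation}
where, given the past, $\wt H_\ell$ has $N$ independent $\mN(0,\Theta_{\ell-1})$ rows. Then $\Theta_\ell-\wh K_\ell$ is a martingale. Put
\[
\wt\Phi:=D_L\Theta_LD_L,\qquad\mathcal A_\delta:=\Big\{\max_\ell\|\Theta_\ell-\wh K_\ell\|_\infty\le\delta\Big\}.
\]

\begin{lemma}\label{lem:bounds}
For every $A$ there is an $M$ such that, with probability at least $1-e^{-AP}$,
\begin{equation}\label{eq:bounds}
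\max_\ell\|\Theta_\ell\|\le M,\qquad\|\wt\Phi\|\le M,\qquad\wt\Phi^\tau\succeq I/M .
\end{equation}
Moreover $\E\det(\wt\Phi^\tau)^{-1}\le e^{CP}$, and the same holds for principal submatrices of $\wt\Phi^\tau$.
\end{lemma}

\begin{proof}
For fixed $t$ we have $t^\top\Theta_\ell t=\eta_\ell\,t^\top\Theta_{\ell-1}t+t^\top B_\ell t$, with independent $\eta_\ell\sim\chi_N^2/N$. If all partial products lie in $[e^{-x},e^x]$, then $t^\top\Theta_\ell t$ is within a factor $e^x$ of $t^\top\wh K_\ell t$. Apply this on nets of mesh $c'e^{-x}$, with $c'$ small, for the unit spheres of $\R^n$ and $\R^P$. By \eqref{eq:chi}, the probability of failure is at most $\exp[C(1+x)P-cx^2P]$. Otherwise $\|\Theta_\ell\|\le Ce^x$ for all $\ell$, and under (H4) the training block of $\Theta_L$ is at least $ce^{-x}I$. Taking $x$ large gives \eqref{eq:bounds}.

The last claim is clear for $\tau>0$. For $\tau=0$, use $\Theta_\ell\succeq\wt H_\ell^\top\wt H_\ell/N$ in each layer. For an $N\times m$ standard Gaussian matrix $G$ with $m\le P$, we have $\E\det(G^\top G/N)^{-1}=\prod_{j<m}N/(N-j-2)\le e^{CP^2/N}$.
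\end{proof}

The next lemma isolates one neuron in each layer. These neurons evolve on their own and produce the output.

\begin{lemma}\label{lem:spine}
Take independent $\eta_1,\dots,\eta_L\sim\chi^2_N/N$ and $g_0,\dots,g_L\sim\mN(0,I_n)$. Set
\[
z_1=B_0^{1/2}g_0,\qquad z_{\ell+1}=\sqrt{\eta_\ell}\,z_\ell+B_\ell^{1/2}g_\ell .
\]
Set $\Theta_0=K_0$ and
\begin{equation}\label{eq:spine}
\Theta_\ell=\frac1N\Big(z_\ell z_\ell^\top+\sum_{i=2}^Nh_{\ell i}h_{\ell i}^\top\Big)+B_\ell,
\end{equation}
where, given all $\eta_k,g_k$ and the earlier layers, the $h_{\ell i}$ are independent $\mN(0,\Theta_{\ell-1})$ vectors. Then $\Theta=(\Theta_\ell)$ has the law \eqref{eq:Theta}, and given $\Theta$ we have $z_{L+1}\sim\mN(0,\Theta_L)$.
\end{lemma}

\begin{proof}
Let $\wt H_1=G_0B_0^{1/2}$ and $\wt H_{\ell+1}=N^{-1/2}W_\ell\wt H_\ell+G_\ell B_\ell^{1/2}$. Here $W_\ell,G_\ell$ are independent standard Gaussian matrices, with $N$ rows for $\ell<L$ and one row for $\ell=L$. This realizes \eqref{eq:Theta}, and the row $\wt H_{L+1}$ is conditionally $\mN(0,\Theta_L)$.

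Put $O_{L+1}=1$. For $\ell=L,\dots,1$, choose an orthogonal matrix $O_\ell$, as a function of the first row of $O_{\ell+1}W_\ell$, so that the first row of $O_{\ell+1}W_\ell O_\ell^\top$ has the form $(\sqrt{N\eta_\ell},0,\dots,0)$. By rotation invariance, the $\eta_\ell$, the other rows of these matrices, and the matrices $O_{\ell+1}G_\ell$ are all independent. The $\eta_\ell$ have law $\chi^2_N/N$ and the rest are standard Gaussian. Take $z_\ell$ and $h_{\ell i}$ to be the rows of $O_\ell\wt H_\ell$.
\end{proof}

Let $q_\ell=\eta_{\ell+1}\cdots\eta_L$, and let $\omega$ be the piecewise linear path with $\omega(\ell/L)=\log q_\ell$. Then
\begin{equation}\label{eq:z}
z_\ell=q_{\ell-1}^{-1/2}\sum_{k<\ell}q_k^{1/2}B_k^{1/2}g_k .
\end{equation}
So the output $\wt f:=D_Lz_{L+1}$ has law $\mN(0,K[\omega])$ given $\omega$, and law $\mN(0,\wt\Phi)$ given $\Theta$.

Let $\wt\Q_S$ be the posterior of the whole construction when $\wt f+\mN(0,\tau I)$ is observed to equal $y$ on $S\cap[P]$. Its evidence is
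\[
\wt Z_S=\E\,\mL_S(K[\omega])=\E\,\mL_S(\wt\Phi).
\]
We can obtain $\wt\Q_S$ by weighting $\omega$ with $\mL_S(K[\omega])$, conditioning the Gaussians $g_k$, and then running \eqref{eq:spine}. We can also obtain its $(\Theta,\wt f)$-marginal by weighting $\Theta$ with $\mL_S(\wt\Phi)$ and conditioning $\wt f$. The two descriptions agree for almost every $y$. Both are weakly continuous in $y$, by \eqref{eq:Klow}, Lemma \ref{lem:bounds} and dominated convergence. So they agree for every $y$, even at $\tau=0$. We omit $S$ when $S=[n]$.

Call $S$ \emph{admissible} if $|S^c|\le2P/\log N$. There are $e^{o(P)}$ admissible sets. For a test function $\varphi$, put $m_\zeta(\varphi)=\sup_{w\in\mM_\zeta}\av{K[w]}$.

\begin{proposition}\label{prop:linear}
The following hold uniformly over admissible $S$ and test functions $\varphi$.
\begin{enumerate}[label=(\alph*)]
\item $\log\wt Z_S=-\frac P2\min\mF+o(P)$.
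\item For all $\zeta\in(0,1)$ and $M$, we have $\wt\Q_S\big(\|\wt\Phi\|\le M,\ \av{\wt\Phi,S}>m_\zeta(\varphi)+\zeta\big)\le e^{-c_{\zeta,M}P}$.
\item If $n=P$, then $\wt\Q(\mathcal A_\delta)\to1$ for every $\delta>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:mgf} and the G\"artner--Ellis theorem \cite{DZ98}, the increments of $\omega$ over a fixed partition satisfy a large deviation principle at speed $P$. The rate is $\sum_ix_i^2/(4\lambda s_i)$, where the $s_i$ are the lengths of the intervals. By \eqref{eq:chi} and a union bound, the modulus of continuity of $\omega$ at scale $s$ exceeds $x$ with probability at most $e^{-cx^2P/s+o(P)}$. So $\omega$ is exponentially tight. These two facts imply a large deviation principle on path space, whose rate is the supremum of the finite-dimensional rates \cite[Ch.~4]{FK06}. That supremum is $\frac1{4\lambda}\int\dot w^2$.

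(a) By \eqref{eq:Klow} and \eqref{eq:mgf}, $\E\,\mL_S(K[\omega])^2\le e^{CP}$. By Cauchy--Schwarz and exponential tightness, there is a fixed compact set $\mK$ whose complement contributes at most $\exp[-\frac P2(\min\mF+2)]$ to $\wt Z_S$.

The maps $w\mapsto P^{-1/2}(K[w]^\tau)^{-1}y$ are uniformly Lipschitz on $\mK$. The delocalization in (H3) is therefore uniform on $\mK$, and so $\Delta_S(K[w])=o(P)$ uniformly on $\mK$. Lemma \ref{lem:cond}(a,b) gives
\begin{equation}\label{eq:del}
\log\mL_S(K[w])=-\tfrac P2\mE(K[w])+o(P),\qquad\av{K[w],S}=\av{K[w]}+o(1),\qquad w\in\mK .
\end{equation}
Since $\Delta_S\ge0$, the inequality ``$\ge$'' in the first formula holds on any bounded set of paths.

Fix $\zeta\in(0,1)$. Cover $\mK$, and the compact set that contains $\mM_1$, by finitely many balls of radius $r$ that do not depend on $N$. Take $r$ so small that $\mE(K[w])$ and $\av{K[w]}$ vary by at most $\zeta/8$ on each closed ball. This is possible by Lemma \ref{lem:cond}(c). The large deviation lower bound on an open ball containing a minimizer, and the upper bound on every closed ball, give
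\[
\big|\tfrac2P\log\wt Z_S+\min\mF\big|\le\zeta/8+o(1).
\]
Since $\zeta$ is arbitrary, (a) follows.

(b) The part of $\mK$ in a closed ball that misses $\mM_\zeta$ contributes at most $\exp[-\frac P2(\min\mF+\zeta/2)]$ to $\wt Z_S$. So, outside an event of exponentially small $\wt\Q_S$-probability, $\omega$ lies in $\mK$ and in a ball that meets $\mM_\zeta$. By \eqref{eq:del}, we then have $\av{K[\omega],S}\le m_\zeta(\varphi)+\zeta/4$. Gaussian concentration given $\omega$ yields
\[
\wt\Q_S\big(\varphi(\wt f)>m_\zeta(\varphi)+\zeta/2\big)\le e^{-c_\zeta P}.
\]
Now condition on $\Theta$ instead. On the event in (b), $\varphi(\wt f)$ has conditional mean above $m_\zeta(\varphi)+\zeta$ and conditional variance at most $M/n$. It therefore exceeds $m_\zeta(\varphi)+\zeta/2$ with conditional probability at least $1/2$. This proves (b).

(c) We may condition on $\omega\in\mK$. Put $t=(K[\omega]^\tau)^{-1}y$. Delocalization gives $\|t\|_\infty+\|y\|_\infty=o(\sqrt P)$. By \eqref{eq:z}, under the posterior $z_\ell$ is Gaussian with bounded covariance and mean
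\[
q_{\ell-1}^{-1/2}\sum_{k<\ell}q_kB_kD_Lt .
\]
By \eqref{eq:B}, $\sum_{k\ge1}\|B_kD_Lt\|_\infty=o(\sqrt P)$. The term with $k=0$ equals $D_L^{-1}(y-\tau t)-\sum_{k\ge1}q_kB_kD_Lt$, so its entries are $o(\sqrt P)$ as well. The fluctuations of all entries of all $z_\ell$ are $O(\sqrt{\log N})$ with high probability. Hence $\frac1N\sum_\ell\|z_\ell\|_\infty^2\to0$ in probability.

Let $u$ be a coordinate vector or a sum of two. By \eqref{eq:spine},
\[
u^\top\Theta_\ell u=\eta'_\ell\,u^\top\Theta_{\ell-1}u+(u^\top z_\ell)^2/N+u^\top B_\ell u,
\]
where the $\eta'_\ell$ are independent $\chi^2_{N-1}/N$ variables under $\wt\Q$. By \eqref{eq:chi}, their partial products tend to $1$ in probability, simultaneously for all such $u$. So $u^\top(\Theta_\ell-\wh K_\ell)u\to0$ uniformly in $u$ and $\ell$. Polarization gives (c).
\end{proof}

\section{Coupling the Two Networks}

At a cost of $e^{-O(P)}$ in probability, a network can treat a few inputs quite atypically. We therefore compare the two networks on a random subset of the inputs.

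\begin{proposition}\label{prop:couple}
For every $A$ there is an $M$ with the following property. For every $\eps>0$ there are $\delta>0$, a coupling of $\Phi_L$ with $\Theta$, a random set $S\subseteq[n]$, and events $\mG,\mathcal U$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\Prob(\mG^c)\le e^{-AP}$. On $\mG$, the bounds \eqref{eq:bounds} hold, $S$ is admissible, and $\|(\Phi_L-\wt\Phi)_S\|\le\eps$.
\item $\Prob(\mathcal U\mid\Theta)\ge1/2$, and $S=[n]$ on $\mG\cap\mathcal U\cap\mathcal A_\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
We take $M$ large in terms of $A$, and then $\delta$ small in terms of $M$ and $\eps$. The event $\mG$ is the intersection of \eqref{eq:bounds}, one further event in Step 7 that depends on $M$, and the complements of the negligible events found below.

\medskip\noindent\emph{Step 1: Truncation.} Let $\bar\phi$ be continuous, equal to $\phi$ on $[-\log N,\log N]$, and of slope $1$ outside. It is odd, and
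\[
|\bar\phi'-1|\le\Lambda/\sqrt L\to0,\qquad\Lambda:=C_0(1+\log N)^{C_0}.
\]
Bars will mark quantities built from $\bar\phi$. For $v\in\mI$, the $L^2$ norm of $(\bar\phi-\phi)(\sqrt v\,\xi)$ is $O(N^{-10})$. So are $|\bar\kappa(v)-\kappa(v)|$ and the $\ell^2$ distance between $(\bar c_k(v))$ and $(c_k(v))$. In this proof, $H_\ell$ denotes the preactivations of the truncated network. Put
\[
v_{\ell\alpha}=\bar\Phi_{\ell,\alpha\alpha},\qquad R_\ell=\diag\Big(\prod_{k<\ell}\bar\kappa(v_{k\alpha})\Big)_\alpha,\qquad\Omega_\ell=R_\ell^{-1}\bar\Phi_\ell R_\ell^{-1}.
\]

\medskip\noindent\emph{Step 2: Deleting inputs.} Let $S_0=[n]$. To obtain $S_\ell$ from $S_{\ell-1}$, repeatedly delete a pair $\{\alpha,\beta\}$ of remaining indices, possibly equal, with $|(\Theta_\ell-\wh K_\ell)_{\alpha\beta}|>\delta$. Stop when no such pair is left.

Fix $m=\lceil P/(2\log N)\rceil$ disjoint pairs and a sign for each. Stop each martingale $\pm(\Theta_\ell-\wh K_\ell)_{\alpha\beta}$ when it first exceeds $\delta$, stop all of them when $\|\Theta_\ell\|>M$, and add them. The increments of the sum are $\tr[Q_\ell(\wt H_\ell^\top\wt H_\ell/N-\Theta_{\ell-1})]$, where $Q_\ell$ is predictable and symmetric, $\|Q_\ell\|\le1$ and $\tr Q_\ell^2\le m$. For $0\le s\le N/(4M)$, the conditional logarithmic moment generating function of an increment is at most $2s^2M^2m/N$. Taking $s=\delta N/(4M^2L)$ shows that the sum ends above $m\delta$ with probability at most $\exp[-m\delta^2N/(8M^2L)]$.

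There are at most $(2n^2)^m$ choices of pairs and signs, $N/L\asymp P$, and $m\to\infty$. So, on \eqref{eq:bounds} and outside a negligible event, $|S_L^c|\le P/\log N$.

\medskip\noindent\emph{Step 3: The coupling.} We construct positive semidefinite $2n\times2n$ matrices $\Gamma_\ell$ with diagonal blocks $\Omega_\ell$ and $\Theta_\ell$. All four blocks of $\Gamma_0$ equal $K_0$. In layer $\ell$, draw a fresh $N\times2n$ standard Gaussian matrix $G_\ell$ and set
\[
[U_\ell,\wt U_\ell]=N^{-1/2}G_\ell\Gamma_{\ell-1}^{1/2},\qquad H_\ell=\sqrt N\,U_\ell R_{\ell-1},\qquad\wt H_\ell=\sqrt N\,\wt U_\ell .
\]
Given the past, $H_\ell$ and $\wt H_\ell$ have the required laws. Let $V_\ell$ have entries $N^{-1/2}\bar\psi_{v_{\ell-1,\alpha}}(H_{\ell,i\alpha})/R_{\ell,\alpha\alpha}$, so that $\Omega_\ell$ is the Gram matrix of $U_\ell+V_\ell$. Let $\Pi_\ell$ be the orthogonal projection onto the column span of $G_\ell$. Then
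\[
\Omega_\ell=(U_\ell+\Pi_\ell V_\ell)^\top(U_\ell+\Pi_\ell V_\ell)+E_\ell,\qquad E_\ell:=V_\ell^\top(I-\Pi_\ell)V_\ell .
\]
Couple $\mN(0,E_\ell)$ and $\mN(0,B_\ell)$ on the coordinates $S_{\ell-1}$ so as to attain $d$, making a measurable choice. Extend each vector to the other coordinates by its conditional law. Let $\Xi_\ell$ be the resulting joint covariance, and put
\[
\Gamma_\ell=[U_\ell+\Pi_\ell V_\ell,\ \wt U_\ell]^\top[U_\ell+\Pi_\ell V_\ell,\ \wt U_\ell]+\Xi_\ell .
\]
We measure the error by
\[
r_\ell(t)=\binom t{-t}^{\!\top}\Gamma_\ell\binom t{-t},\qquad e_\ell^2=\max_{k\le\ell}\ \sup\{r_k(t):|t|\le1,\ \operatorname{supp}t\subseteq S_k\}.
\]
Thus $e_0=0$, and $d(\Omega_k,\Theta_k)\le e_\ell$ on $S_k$ for $k\le\ell$.

Fix a small constant $\eps_0\le1$, independent of $M$, and require $\delta\le\eps_0$. Call $\ell\in\{1,\dots,L+1\}$ \emph{regular} if $e_{\ell-1}\le\eps_0$ and $\|\Theta_k\|\le M$ for all $k<\ell$. This is decided before $G_\ell$ is drawn. For regular $\ell$, the restriction of $\Omega_{\ell-1}$ to $S_{\ell-1}$ has norm at most $(\sqrt M+1)^2$.

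\medskip\noindent\emph{Step 4: The scales.} We claim that, if $\ell$ is regular and $\alpha\in S_{\ell-1}$, then $v_{\ell-1,\alpha}\in\mI$ and
\begin{equation}\label{eq:scale}
|v_{\ell-1,\alpha}-K_{\ell-1,\alpha\alpha}|+\max_{k\le\min\{\ell,L\}}|R_{k,\alpha\alpha}-D_{k,\alpha\alpha}|\le C(e_{\ell-1}+\delta).
\end{equation}
Put $x_k=2\log(R_{k,\alpha\alpha}/D_{k,\alpha\alpha})$ and $x'_k=\log(\Omega_{k,\alpha\alpha}/\wh K_{k,\alpha\alpha})$. Then $x_0=0$ and $\log(v_{k\alpha}/K_{k,\alpha\alpha})=x_k+x'_k$. For $k<\ell$ we have $\alpha\in S_k$, so $|x'_k|\le C(e_{\ell-1}+\delta)$. As long as $v_{k\alpha}\in\mI$, the mean value theorem gives
\[
x_{k+1}=x_k+\vartheta_k(x_k+x'_k)+O(N^{-10}),
\]
where $\vartheta_k$ is a value of $2v\kappa'(v)/\kappa(v)$ on $\mI$. By \eqref{eq:coef} and (H2), $-1\le\vartheta_k\le C/L$. Whatever the sign of $\vartheta_k$, it follows that
\[
|x_{k+1}|\le(1+C/L)\max\{|x_k|,|x'_k|\}+O(N^{-10}).
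\]
By induction, $|x_k|\le C(e_{\ell-1}+\delta)$, and $v_{k\alpha}$ stays in $\mI$ if $\eps_0$ is small. This proves \eqref{eq:scale}.

\medskip\noindent\emph{Step 5: The covariance of the remainder.} In Steps 5 and 6, $\ell\le L$ is regular and all input indices are restricted to $S_{\ell-1}$. By Mehler's formula, the conditional mean of $V_\ell^\top V_\ell$ is
\[
\Sigma_\ell=\Psi\big(\rho(\Omega_{\ell-1}),b'\big),\qquad b'_{\alpha k}=\bar c_k(v_{\ell-1,\alpha})/R_{\ell,\alpha\alpha}.
\]
By \eqref{eq:coef}, \eqref{eq:scale} and Step 1, $|b'-b_\ell|\le CL^{-1/2}(e_{\ell-1}+\delta)$. Take two families of vectors that realize $d(\Omega_{\ell-1},\Theta_{\ell-1})$. Corresponding vectors have lengths in $[c,C]$ that differ by at most $e_{\ell-1}$. Normalizing them gives $d(\rho(\Omega_{\ell-1}),\rho(\Theta_{\ell-1}))\le C_Me_{\ell-1}$. Also $\|\rho(\Theta_{\ell-1})-\rho(\wh K_{\ell-1})\|_\infty\le C\delta$, by Step 2.

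Compare $\Sigma_\ell$ with $\Psi(\rho(\Theta_{\ell-1}),b_\ell)$ by Lemma \ref{lem:herm}(c). Compare the latter with $B_\ell$ by Lemma \ref{lem:herm}(b) and \eqref{eq:sqrt}. The result is
\begin{equation}\label{eq:drift}
d(\Sigma_\ell,B_\ell)^2\le C_M(e_{\ell-1}^2+\delta)/L .
\end{equation}

\medskip\noindent\emph{Step 6: Sampling errors.} Fix a unit vector $t$ supported in $S_{\ell-1}$, and condition on the past. Each entry of $\sqrt N\,V_\ell t$ is the same function of the corresponding row of $G_\ell$. This function is odd, orthogonal to all linear functions, and $C_M\Lambda L^{-1/2}$-Lipschitz. In particular, it is centered and sub-Gaussian with norm at most $C_M\Lambda L^{-1/2}$. Bernstein's inequality and nets give
\[
\|V_\ell^\top V_\ell-\Sigma_\ell\|\le\frac\delta L,\qquad\frac1N\|G_\ell^\top V_\ell\|^2\le\frac\delta{4L},\qquad\frac N4I\preceq G_\ell^\top G_\ell\preceq4NI,
\]
except with probability $\exp[CP-c_M\delta^2N/\Lambda^4]$. Since $L/\Lambda^4\to\infty$, failure in any regular layer is negligible. When the three bounds hold, $\|\Pi_\ell V_\ell\|^2\le\delta/L$ and $\|E_\ell-\Sigma_\ell\|\le2\delta/L$. With \eqref{eq:sqrt} and \eqref{eq:drift}, we get
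\begin{equation}\label{eq:sample}
\|\Pi_\ell V_\ell\|^2+d(E_\ell,B_\ell)^2\le C_M(e_{\ell-1}^2+\delta)/L .
\end{equation}

\medskip\noindent\emph{Step 7: Propagation of the error.} For each $S'\subseteq[n]$, choose a $1/2$-net of the unit vectors supported in $S'$. The union $\mathcal T$ of these nets has at most $6^n$ points. For $t\in\mathcal T$, put
\[
X_\ell(t)=\langle(U_\ell-\wt U_\ell)t,\ V_\ell t\rangle
\]
if $\ell$ is regular and $t$ is supported in $S_{\ell-1}$. Otherwise put $X_\ell(t)=0$. In the first case, $(U_\ell-\wt U_\ell)t$ lies in the range of $\Pi_\ell$, so the definition of $\Gamma_\ell$ and \eqref{eq:sample} give
\begin{equation}\label{eq:rec}
r_\ell(t)\le\eta_\ell(t)\,r_{\ell-1}(t)+2|X_\ell(t)|+C_M(e_{\ell-1}^2+\delta)/L .
\end{equation}
Here $\eta_\ell(t)=|G_\ell u|^2/N$, where $u$ is the unit vector in the direction of $\Gamma_{\ell-1}^{1/2}\binom t{-t}$, or a fixed unit vector if this vanishes. For each $t$, the $\eta_\ell(t)$ are independent $\chi^2_N/N$ variables. By \eqref{eq:chi}, if $M$ is large in terms of $A$, all their partial products are at most $M$, for all $t\in\mathcal T$, with probability at least $1-e^{-(A+1)P}$.

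Given the past, $X_\ell(t)$ is an average of $N$ independent variables. They are centered by the orthogonality in Step 6. Their sub-exponential norms are at most $C_M\Lambda L^{-1/2}$, because $r_{\ell-1}(t)\le1$. So for $0\le s\le N$, the conditional expectation of $e^{s|X_\ell(t)|}$ is at most $2\exp[C_Ms^2\Lambda^2/(LN)]$. Consequently
\[
\Prob\Big(\sum_\ell|X_\ell(t)|>\delta\ \text{ for some }t\in\mathcal T\Big)\le6^n\,2^L\exp\big[-c_M\delta^2N/\Lambda^2\big].
\]
This is negligible, since $N/\Lambda^2\gg L+P$ by \eqref{eq:regime}.

On these events, iterate \eqref{eq:rec}, and pass from the nets to the spheres using that $\sqrt{r_k}$ is a seminorm. For every regular $\ell\le L$ we obtain
\[
e_\ell^2\le C_M\delta+\frac{C_M}L\sum_{k<\ell}e_k^2,\qquad\text{hence}\qquad e_\ell^2\le C_Me^{C_M}\delta .
\]
For small $\delta$ this is at most $\eps_0^2$, so $\ell+1$ is regular too. By induction, all of $1,\dots,L+1$ are regular. Together with \eqref{eq:scale}, this gives
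\[
\|(\bar\Phi_L-\wt\Phi)_{S_L}\|\le C_M\sqrt\delta\le\eps .
\]

\medskip\noindent\emph{Step 8: Removing the truncation.} Draw weights for the truncated network from their conditional law given $(H_\ell)$, and run the original network with the same weights. Let $S$ be the set of $\alpha\in S_L$ such that $|H_{\ell,i\alpha}|\le\log N$ for all $\ell$ and $i$. The two networks agree on these inputs, so $(\Phi_L)_S=(\bar\Phi_L)_S$.

Fix $m=\lceil P/\log N\rceil$ triples $(\ell,i,\alpha)$ with distinct $\alpha$, and a sign for each. Add up the terms $\pm H_{\ell,i\alpha}\mathbf 1\{\ell\text{ regular},\ \alpha\in S_{\ell-1}\}$. The sum is a martingale in $\ell$ with conditionally Gaussian increments and total conditional variance at most $C_Mm$. It exceeds $m\log N$ with probability at most $\exp[-c_Mm\log^2N]$. After a union bound over at most $(2LNn)^m$ choices, this is still negligible. So we may assume that $|S_L\setminus S|\le P/\log N$. This proves (a).

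For (b), let $\mathcal U$ be the event that every column $h$ of every $H_\ell$ satisfies $\|h\|_\infty\le(\log N)^{2/3}|h|/\sqrt N$. Replacing $G_\ell$ by $OG_\ell$, with $O$ orthogonal, does not change $\Theta_\ell$. The conditional law of $(\Theta_k)_{k>\ell}$ given the first $\ell$ layers depends only on $\Theta_\ell$. So, given the whole chain $\Theta$, the direction of each column of $H_\ell$ is uniform on the sphere. Hence
\[
\Prob(\mathcal U^c\mid\Theta)\le2nLN\exp\big[-(\log N)^{4/3}/2\big]\le1/2 .
\]
On $\mathcal A_\delta$, Step 2 deletes nothing. On $\mG\cap\mathcal A_\delta$, Steps 4 and 6 give $|h|^2\le8C_0N$ for every column. On $\mG\cap\mathcal A_\delta\cap\mathcal U$, no preactivation therefore exceeds $\log N$, and $S=[n]$.
\end{proof}

\section{Conditional Variances at Zero Noise}

At zero noise the likelihood is unbounded, so we must show that the deleted inputs cannot make it large. Let $s^{(\alpha)}$ be the conditional variance of coordinate $\alpha$ given all the others, under $\mN(0,\Phi_L^\tau)$.

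\begin{lemma}\label{lem:zero}
We have $\E\,(s^{(\alpha)})^{-P}\le e^{CP}$ for every $\alpha\le P$. Consequently $\E\det(\Phi_L^\tau)^{-1}\le e^{CP}$, and for every $A$ there is an $M$ such that $\Prob(\min_\alpha s^{(\alpha)}<1/M)\le e^{-AP}$.
\end{lemma}

\begin{proof}
The consequences follow from $\det\Phi_L^\tau\ge\prod_\alpha s^{(\alpha)}$ and the inequalities of H\"older and Markov. Since $s^{(\alpha)}\ge\tau$, we may assume $\tau=0$. By (H4), $1/2\le\phi'\le2$.

Discard the test inputs and fix $\alpha$. Let $s_\ell$ and $v_\ell$ be the conditional and unconditional variances of coordinate $\alpha$ under $\mN(0,\Phi_\ell)$. Put $R_\ell=\prod_{k<\ell}\kappa(v_k)$. By Cauchy--Schwarz, it is enough to prove that
\begin{equation}\label{eq:two}
\E\,(s_L/R_L^2)^{-2P}\le e^{CP}\qquad\text{and}\qquad\E\,R_L^{-4P}\le e^{CP}.
\end{equation}

Condition on the layers before $\ell$, and write $s=s_{\ell-1}$, $v=v_{\ell-1}$ and $\kappa=\kappa(v)$. Column $\alpha$ of $H_\ell$ is $m+\sqrt s\,g$. Here $m$ is a linear combination of the other columns and has independent $\mN(0,v-s)$ entries, while $g\sim\mN(0,I_N)$ is independent of the other columns. Then
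\[
Y:=\sqrt{s_\ell/s}=|\Pi u|/\sqrt N,\qquad u:=\phi(m+\sqrt s\,g)/\sqrt s,
\]
where $\Pi$ projects onto the orthogonal complement of the other columns of $\phi(H_\ell)$. Its rank is at least $N-P$.

The entries of $u$ are independent given $m$. Put $k_i=\E_g\phi'(m_i+\sqrt s\,g_i)=\Cov_g(u_i,g_i)$, so that $\Var_g(u_i)\ge k_i^2$. With $\bar k$ the average of the $k_i$,
\[
\E_gY^2\ge\frac1N\sum_i\Pi_{ii}k_i^2\ge\bar k^2-4P/N .
\]
As $Y$ is $2N^{-1/2}$-Lipschitz in $g$, we get $\E_gY\ge\bar k-CP/N$. The $k_i$ are independent, lie in $[1/2,2]$, and have mean $\kappa$. So Gaussian concentration and Hoeffding's inequality give
\[
Y/\kappa\ge1-CP/N+X,\qquad X:=(Y-\E_gY+\bar k-\kappa)/\kappa,\qquad\E\,e^{tX}\le e^{Ct^2/N}\quad(t\in\R).
\]
Since $\log z\ge(z-1)-(z-1)^2$ for $z\ge1/2$, and $P=o(N)$,
\[
\E\big[(Y/\kappa)^{-4P};\ X\ge-\tfrac14\big]\le e^{CP^2/N}\,\E\,e^{-4PX+8PX^2}\le e^{CP^2/N}.
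\]

The event $X<-1/4$ has probability at most $e^{-cN}$, and on it a crude bound is enough. If $g-g'$ lies in the range of $\Pi$, then $\langle\Pi u(g)-\Pi u(g'),g-g'\rangle\ge|g-g'|^2/2$. So, given $(I-\Pi)g$, the set of $\Pi g$ with $|\Pi u|\le r$ lies in a ball of radius $4r$. Among balls of a given radius, the centered one has the largest Gaussian measure. Hence $16NY^2$ stochastically dominates $\chi^2_{N-P}$, and $\E\,Y^{-8P}\le C^P$. By Cauchy--Schwarz, the event $X<-1/4$ contributes at most $C^Pe^{-cN}\le1/N$.

Thus $\E\,(Y/\kappa)^{-4P}\le e^{CP^2/N}$, whatever the earlier layers are. Multiplying over the $L$ layers and using $s_0\ge1/C_0$ proves the first bound in \eqref{eq:two}.

For the second, put $\hat v_\ell=v_\ell/R_\ell^2$. Given the past, $z=(\hat v_\ell/\hat v_{\ell-1})^{1/2}$ has the law of $|\phi(\sqrt v\,g)|/(\kappa\sqrt{Nv})$, which is $4N^{-1/2}$-Lipschitz in $g$. Since $|\psi_v(t)|\le2C_0L^{-1/2}|t|$, we have $\E z^2\le1+C/L$. Using $z\le e^{z-1}$, we get $\E z^{4P}\le\exp[CP/L+CP^2/N]$. Hence $\E\max_\ell\hat v_\ell^{2P}\le e^{CP}$.

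Let $j$ be the last index with $v_j\ge1/C_0$. It exists because $v_0\ge1/C_0$. By (H4), $R_L\ge cR_j$, and $R_j^2=v_j/\hat v_j\ge c/\max_\ell\hat v_\ell$. This proves the second bound.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

By Lemmas \ref{lem:bounds} and \ref{lem:zero} and Proposition \ref{prop:linear}(a), there is a $C_1$ such that
\[
\E\,\mL(\Phi_L)^2\le e^{2C_1P},\qquad\E\,\mL(\wt\Phi)^2\le e^{2C_1P},\qquad\wt Z\ge e^{-C_1P}.
\]
Fix $A=4C_1+2$, and let $M\geq1$ be large enough for Proposition \ref{prop:couple} and Lemma \ref{lem:zero}. Let $0<\eps<1/(2M)$ and take the coupling of Proposition \ref{prop:couple}. Shrink $\mG$ by requiring also that $\min_\alpha s^{(\alpha)}\ge1/M$. By Cauchy--Schwarz,
\begin{equation}\label{eq:bad}
\E\big[\mL(\Phi_L)+\mL(\wt\Phi);\ \mG^c\big]\le4e^{-P}\wt Z .
\end{equation}

\medskip\noindent\emph{Lower bound on the evidence.} Neither $Z$ nor $\wt Z$ depends on the test inputs, so for this step we take $n=P$. By Proposition \ref{prop:couple}(b) and Lemma \ref{lem:cond}(c),
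\[
Z\ge e^{-C_M\eps P}\,\E\big[\mL(\wt\Phi);\ \mG\cap\mathcal U\cap\mathcal A_\delta\big]\ge e^{-C_M\eps P}\,\wt Z\,\big(\tfrac12\wt\Q(\mathcal A_\delta)-4e^{-P}\big).
\]
By Proposition \ref{prop:linear}(c), and since $\eps$ is arbitrary, $Z\ge e^{-o(P)}\wt Z$.

\medskip\noindent\emph{Upper bound on the evidence.} On $\mG$, apply Lemma \ref{lem:cond}(a) to $\Phi_L$. The determinant there is at least $\prod_{\alpha\in T}s^{(\alpha)}\ge M^{-|T|}=e^{-o(P)}$. With Lemma \ref{lem:cond}(c), this gives
\[
\mL(\Phi_L)\,e^{\Delta_S(\Phi_L)/2}\le e^{C_M\eps P+o(P)}\,\mL_S(\wt\Phi).
\]
Sum over the $e^{o(P)}$ possible values of $S$ and use Proposition \ref{prop:linear}(a). For any measurable sets of matrices $\mathcal B_{S'}$, indexed by the admissible sets $S'$, we get
\begin{equation}\label{eq:master}
\E\big[\mL(\Phi_L)\,e^{\Delta_S(\Phi_L)/2};\ \mG,\ \wt\Phi\in\mathcal B_S\big]\le e^{C_2\eps P}\,\wt Z\,\max_{S'}\wt\Q_{S'}\big(\wt\Phi\in\mathcal B_{S'}\big),
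\end{equation}
where $C_2$ does not depend on $\eps$. Let every $\mathcal B_{S'}$ be the whole space, and add \eqref{eq:bad}. This gives $Z\le e^{o(P)}\wt Z$. Proposition \ref{prop:linear}(a) now yields \eqref{eq:main1}.

\medskip\noindent\emph{The posterior.} Let $\Q$ have density $\mL(\Phi_L)/Z$ with respect to the coupling. For a test function $\varphi$, \eqref{eq:Z} says that
\[
\frac1n\sum_\alpha\int\varphi_\alpha\,d\mu_\alpha=\E_\Q\av{\Phi_L}.
\]
Fix $\zeta\in(0,1)$, and take $\eps$ so small that $(C_2+1)\eps<c_{\zeta,M}$. We know that $Z\ge e^{-\eps P}\wt Z$. Each of the following events therefore has $\Q$-probability tending to one, uniformly in $\varphi$:
\begin{itemize}
\item $\mG$, by \eqref{eq:bad};
\item $\Delta_S(\Phi_L)\le2(C_2+2)\eps P$, by \eqref{eq:master} and Markov's inequality;
\item $\av{\wt\Phi,S}\le m_\zeta(\varphi)+\zeta$, by \eqref{eq:master} and Proposition \ref{prop:linear}(b).
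\end{itemize}
On their intersection, Lemma \ref{lem:cond}(b,c) gives $\av{\Phi_L}\le\av{\wt\Phi,S}+C_M\sqrt\eps+o(1)$. After decreasing $\eps$, we conclude that for large $N$ and every test function $\varphi$,
\[
\frac1n\sum_\alpha\int\varphi_\alpha\,d\mu_\alpha\le\sup_{w\in\mM_\zeta}\av{K[w]}+2\zeta .
\]

The tuples $(\varphi_\alpha)$ form a convex set that is compact under locally uniform convergence. Let $\pi$ range over finitely supported probability measures on $\mM_\zeta$. The quantity
\[
\frac1n\sum_\alpha\int\varphi_\alpha\,d\mu_\alpha-\int\av{K[w]}\,\pi(dw)
\]
is affine in each of $\varphi$ and $\pi$, and continuous in $\varphi$. The minimax theorem \cite{Sio58} therefore gives a single $\pi$ for which it is at most $3\zeta$ for all $\varphi$. Its supremum over $\varphi$ is the average in \eqref{eq:main2}. Letting $\zeta\to0$ slowly proves \eqref{eq:main2}. The last sentence of the theorem follows from Lemma \ref{lem:cond}(c). \hfill$\square$

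\section{Proofs of Corollary \ref{cor:weak} and Theorem \ref{thm:closed}}

In both proofs we replace $K[w]$ by a simpler kernel. The new kernel satisfies \eqref{eq:Klow}, and it differs from $K[w]$ by $o(1)$ in operator norm, uniformly on compact sets of paths. The near-minimizers of the old and new functionals then lie in one compact set. By Lemma \ref{lem:cond}(c), the replacement preserves \eqref{eq:main1} and \eqref{eq:main2}.

\begin{proof}[Proof of Corollary \ref{cor:weak}]
By Lemma \ref{lem:herm}(a), $\sum_{\ell\ge1}\|B_\ell\|\to0$. So $K_L=D_LK_0D_L+o(1)$ and $K[w]=e^{w(0)}K_L+o(1)$. The minimum of $\int\dot w^2$ subject to $w(0)=u$ is $u^2$, which gives \eqref{eq:weak}. At $\tau=0$, the function in \eqref{eq:weak} is a constant plus $(\nu+o(1))e^{-u}+u+u^2/(2\lambda)$. It is strongly convex, and the limiting critical point equation is \eqref{eq:HZ} with $u=\lambda t_*$.
\end{proof}

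\begin{proof}[Proof of Theorem \ref{thm:closed}]
We have $|B_{\ell,\alpha\beta}|\le CL^{-1}|\wh K_{\ell-1,\alpha\beta}|^3$. So the off-diagonal entries of all $\wh K_\ell$ tend to zero uniformly. By \eqref{eq:B}, the off-diagonal part of $B_\ell$ then has absolute row sums $o(1/L)$. By \eqref{eq:coef} and \eqref{eq:orth}, $B_{\ell,\alpha\alpha}=(\gamma+o(1))\wh K_{\ell-1,\alpha\alpha}/L$. Hence $\wh K_{\ell,\alpha\alpha}=e^{\gamma\ell/L}+o(1)$ and $D_L^2=e^{-\gamma}I+o(1)$.

Put $u(r)=w(1-r)-\gamma r$, so that $u(0)=0$. Then
\begin{equation}\label{eq:ab}
K[w]=aK_0+bI+o(1),\qquad a=e^{u(1)},\qquad b=\gamma\int_0^1e^{u(r)}\,dr,
\end{equation}
and
\[
\int\dot w^2=\int\dot u^2+2\gamma\log a+\gamma^2 .
\]
It remains to minimize $\int\dot u^2$ for given $a,b>0$.

The constraints can be met, and a minimizer exists by weak compactness. By the Lagrange multiplier rule, it solves $\ddot u=\varkappa e^u$ for some constant $\varkappa$. So $\theta^2:=\dot u^2/4-\varkappa e^u/2$ is constant, and $z=e^{-u/2}$ satisfies
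\[
\ddot z=\theta^2z,\qquad z(0)=1,\qquad z(1)=a^{-1/2}.
\]
The Wronskian of $z$ and $\sinh(\theta r)/\theta$ equals $1$. Therefore
\[
\int_0^rz^{-2}=\frac{\sinh(\theta r)}{\theta z(r)} .
\]
The left side is positive for $r\in(0,1]$, which forces $\theta^2>-\pi^2$. At $r=1$ we get $\sinh\theta/\theta=b/(\gamma\sqrt a)$. This determines $\theta^2$, because $\sinh\theta/\theta$ increases from $0$ to $\infty$ as $\theta^2$ runs over $(-\pi^2,\infty)$.

Now $z(r)=[\sinh\theta(1-r)+a^{-1/2}\sinh\theta r]/\sinh\theta$ and $\dot u^2=4\theta^2-4(\dot z/z)'$. Integrating gives
\[
\int_0^1\dot u^2=4\theta^2+\frac{4\theta}{\sinh\theta}\big(a^{1/2}+a^{-1/2}-2\cosh\theta\big)=4\theta^2-8\theta\coth\theta+\frac{4\gamma(1+a)}b .
\]
At $\theta=0$ all formulas are read by continuity. So the minimum of $\int\dot w^2$ for given $a,b$ is $J_\gamma(a,b)$.
\end{proof}

\section{Proof of Theorem \ref{thm:bayes}}

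We first check the hypotheses on the data.

\begin{lemma}\label{lem:data}
Let the pairs $(x_\alpha,y_\alpha)$ be independent, with $x_\alpha\sim\mN(0,\Sigma)$ and $\E y_\alpha^4$ bounded. Suppose that $\tr\Sigma=N_0$ and that the spectrum of $\Sigma$ stays in a compact subset of $(0,\infty)$. Let $n=O(P)$ and $P/N_0\to\alpha_0\in(0,\infty)$, with $\alpha_0<1$ if $\tau=0$. Let $\phi$ belong to one of the families (i)--(iii). Then, for every $\eps>0$, there are events of probability at least $1-\eps-o(1)$ along which $\|K_0-I\|_\infty\to0$ and the conditions on the data in (H3) and (H4) hold.
\end{lemma}

\begin{proof}
Constants in this proof may depend on the data model. With probability tending to one, $\|K_0\|\le C$, $\|K_0-I\|_\infty\le P^{-1/3}$, $|y|^2\le CP$ and $K_0^\tau\succeq cI$ \cite{Ver18}. We work on this event. For each fixed path, $K[w]=aK_0+bI+o(1)$ with $a>0$ and $b\ge0$. For families (ii) and (iii), this is \eqref{eq:ab}. For family (i), it holds with $b=0$, because $D_L$ converges to a multiple of the identity.

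Put $t=((aK_0+bI)^\tau)^{-1}y$. Block inversion gives $|t_\alpha|\le C_{a,b}|y_\alpha-\hat y_\alpha|$, where $\hat y_\alpha$ is the Gaussian process prediction at $x_\alpha$ from the other examples. Given those examples, $\hat y_\alpha$ is a linear function of $x_\alpha$. If they obey the bounds above, it is a centered Gaussian with variance at most $C_{a,b}$. So $\frac1P\sum_\alpha t_\alpha^4$ has bounded expectation on our event.

Apply Markov's inequality to $y$ and to the countably many rational pairs $(a,b)$, with summable failure probabilities. Outside probability $\eps$, each of these vectors has a bounded average fourth power, and so it is delocalized by Cauchy--Schwarz. Since $t/\sqrt P$ is locally Lipschitz in the kernel, delocalization follows for every path.
\end{proof}

To prove Theorem \ref{thm:bayes}, take $P$ independent test inputs, so that $n=2P$. Lemma \ref{lem:data} applies conditionally on $\beta$, whose norm converges. So the conclusions of Theorem \ref{thm:closed} hold in probability.

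Given the inputs, $y$ is Gaussian, with covariance the training block of $a_*K_0+\sigma_\epsilon^2I$. Let $\varrho$ be the Marchenko--Pastur law with ratio $\alpha_0$. By concentration of quadratic forms and equicontinuity,
\[
\mE(aK_0+bI)\to\mE_\infty(a,b):=\int\Big[\frac{a_*z+\sigma_\epsilon^2}{az+b+\tau}+\log\big(2\pi(az+b+\tau)\big)\Big]\varrho(dz)
\]
in probability, locally uniformly in $a,b>0$. Put $b_*=\sigma_\epsilon^2-\tau>0$ and $h(z)=(a_*z+\sigma_\epsilon^2)/(az+b+\tau)$. Then
\[
\mE_\infty(a,b)-\mE_\infty(a_*,b_*)=\int(h-1-\log h)\,d\varrho .
\]
If this tends to zero along a sequence of pairs $(a,b)$, then $h\to1$ in $\varrho$-measure. Since $\varrho$ is not a point mass, that forces $(a,b)\to(a_*,b_*)$.

For fixed $\lambda$, the asymptotic minimizers in Theorem \ref{thm:closed} lie in a compact subset of $(0,\infty)^2$. Since $J_\gamma\ge0$, they satisfy
\[
\mE_\infty(a,b)-\mE_\infty(a_*,b_*)\le\frac{J_\gamma(a_*,b_*)}{2\lambda}+o(1).
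\]
So they lie within $r(\lambda)+o(1)$ of $(a_*,b_*)$, where $r(\lambda)\to0$ as $\lambda\to\infty$. By \eqref{eq:main2} and Lemma \ref{lem:cond}(c), for large $\lambda$,
\[
\frac1n\sum_\alpha d_{\rm BL}\big(\mu_\alpha,\ \mN_\alpha[a_*K_0+b_*I]\big)\le C_{a_*,b_*}\sqrt{r(\lambda)}+o(1)
\]
in probability.

At a test input, the convolution of $\mN_\alpha[a_*K_0+b_*I]$ with $\mN(0,\tau)$ is exactly $\mu^*_{x_\alpha}$. Convolution does not increase $d_{\rm BL}$. The distance is bounded and the test inputs are exchangeable, so taking expectations completes the proof. \hfill$\square$

\end{document}
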